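\documentclass[runningheads,orivec]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\usepackage{cleveref}

\newcommand{\T}{\ensuremath{\mathcal{T}}}
\newcommand{\Nat}{\ensuremath{\mathbb{N}}}
\newcommand{\No}{\ensuremath{\mathbb{N}^{*}}}
\newcommand{\All}{\ensuremath{[1,\aleph_{0}]}}
\newcommand{\Spn}{\ensuremath{\Sigma_{P}}}
\newcommand{\spec}{\ensuremath{\mathit{Spec}}}
\newcommand{\class}[1]{\ensuremath{\mathfrak{T}_{\text{#1}}}}
\newcommand{\SD}{\class{$\sigma$-d}}
\newcommand{\SH}{\class{$\sigma$-s}}
\newcommand{\LS}{\class{$\sigma$-ls}}
\newcommand{\sdiv}{\ensuremath{\sigma_{\mathrm{div}}}}

\begin{document}

\title{Generalizations of shininess that no algorithm can make sharp}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Toledo and Zohar generalized shiny theory combination in two ways, and proved both sharp.
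We place the two in a single family of methods for disjoint, one-sorted theories, where model sizes are compared through a computable rank, and determine exactly which of its members are sharp.
Each of the other members extends uniquely to a sharp combination theorem, and that theorem has no algorithm.
It covers a fixed theory for which an oracle can produce the combined decision procedures, from the programs of the other theory, if and only if it computes $\emptyset''$.
Moreover, membership in the extended set of theories is $\Pi^{0}_{4}$-complete.
\end{abstract}

\section{Introduction}

A solver for Satisfiability Modulo Theories (\textbf{SMT}) is assembled from decision procedures for individual first-order theories.
The assembly is the job of a {\em combination method}, which receives algorithms for two theories and builds one for their union.
The Nelson--Oppen method \cite{NelsonOppen} does so for two decidable, stably infinite theories.
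The shiny \cite{shiny} and gentle \cite{gentle,CADE25} methods are asymmetric:
one theory gives detailed information on the sizes of its models, so that little is needed from the other.

Przybocki, Toledo and Zohar \cite{POPL} showed that these three results are {\em sharp}:
admitting any further decidable theory on either side leads to an undecidable combination.
They also observed that every combination theorem can be enlarged to a sharp one, by closing it under a Galois connection, and this has become a source of new methods \cite{POPL,closure}.
Toledo and Zohar \cite{TZ} then obtained two sharp generalizations of the shiny method for each computable set $S$.
One combines $S$-shiny with $S$-decidable theories, and the other $S$-final with $S$-restricted theories.

Sharpness, however, concerns the existence of decision procedures, and says nothing on how to find them.
To our knowledge, the sharp theorems worked out so far all come with an algorithm.
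We show that this ends one step beyond \cite{TZ}.

In both methods of \cite{TZ}, the stronger theory supplies a threshold, and the weaker theory is asked for a model whose size $n$ reaches it.
We ask instead that $r(n)$ reach it, for a computable {\em rank} $r$.
For instance, a model of size at least $k$ may be replaced by a model of size divisible by $k!$, which suits the theory of abelian groups.
A rank and two computable sets of sizes form a {\em scale} $\sigma$, for which we define $\sigma$-shiny and $\sigma$-decidable theories.
We prove the following, for one-sorted theories over disjoint signatures.
\begin{enumerate}
\item Every scale gives a combination method, and both families of \cite{TZ} arise from $r(n)=n$ (\Cref{theo:combination} and \Cref{prop:special}).
No theory can be added on its weaker side, and none on its stronger side as long as the combined procedures are to be computed (\Cref{theo:weak,theo:effective}).
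\item The method is sharp if and only if $\sigma$ meets an explicit condition, which we call {\em tameness} (\Cref{theo:dichotomy}).
The divisibility version of gentleness does not meet it.
\item If $\sigma$ is not tame, the unique sharp extension of the method has no algorithm.
There is a theory $\T^{*}$, combinable with all $\sigma$-decidable theories, for which obtaining the combined procedures takes exactly the second Turing jump $\emptyset''$ (\Cref{theo:jump}).
So even an oracle for the halting problem is not enough.
\item If $\sigma$ is not tame, being combinable with all $\sigma$-decidable theories is $\Pi^{0}_{4}$-complete (\Cref{theo:index}).
As a result, an algorithm cannot be recovered by having the weaker theory supply additional data with a $\Sigma^{0}_{3}$ specification (\Cref{cor:certificates}).
\end{enumerate}

Several ideas come from earlier work.
Test theories are due to \cite{POPL}, building on \cite{Bonacina,CADE25}, and the simpler ones below adapt those of \cite{POPL,TZ}.
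Cofiniteness of spectra was already relaxed in the sharp variants of gentleness of \cite[Section~5.4]{POPL}.
The gap we find is an analogue of the one between Banach--Mazur and Markov computability.
That gap was discovered by Friedberg \cite{Friedberg}, also through completeness at the fourth level of the arithmetical hierarchy, and was extended to the real numbers by Hertling \cite{Hertling}.
Those works design a function that separates the two notions.
Here the function is fixed, as it can only ask whether two spectra meet, and whether there is a gap depends on the scale.
Finally, the proof of \Cref{theo:effective} uses the continuity argument for effective operations of \cite{KLS}.

\Cref{sec:prem} fixes notation, and \Cref{sec:method} presents the methods.
\Cref{sec:sharp} finds their sharp extensions, \Cref{sec:wild} proves the lower bounds, and \Cref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prem}

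We follow the notation of \cite{TZ}.
Thus $\No$ is the set of positive integers, $S_{\omega}=S\cup\{\aleph_{0}\}$, and intervals $[p,q]$ are taken in $\Nat_{\omega}$.

\subsection{First-order logic}

Signatures are one-sorted and computably presented, and $\phi$ always stands for a quantifier-free formula.
A \textbf{theory} $\T$ is a set of sentences, and it is \textbf{decidable} if $\T$-satisfiability of quantifier-free formulas is.
We write $\T_{1}\sqcup\T_{2}$ for the union of two theories whose signatures have been renamed apart.
The sentences $\psi_{=n}$ and $\psi_{\leq n}$ say that the domain has exactly, and at most, $n$ elements.
The signature $\Spn$ consists of equality and nullary predicates $P_{i}$, for $i\in\Nat$.

The \textbf{spectrum} $\spec_{\T}(\phi)\subseteq\All$ collects the sizes of the countable $\T$-interpretations satisfying $\phi$.
We call a spectrum \textbf{unbounded} if it contains $\aleph_{0}$, and \textbf{bounded} otherwise.
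By compactness and L\"owenheim--Skolem, bounded spectra are finite.
Let $\phi^{\geq m}$ be the conjunction of $\phi$ with the statement that $m$ fresh variables are distinct, so that $\spec_{\T}(\phi^{\geq m})=\spec_{\T}(\phi)\cap[m,\aleph_{0}]$.
In a decidable theory, these formulas let us compute the maximum of a non-empty bounded spectrum.

\subsection{Theory combination and its Galois connection}

Let $\T$ be decidable.
It is \textbf{stably infinite} if its non-empty spectra are unbounded, and \textbf{infinitely decidable} \cite{CADE25} if one can decide whether $\aleph_{0}\in\spec_{\T}(\phi)$.
For a computable $S\subseteq\No$, following \cite{TZ}, it is:
\begin{itemize}
\item \textbf{$S$-decidable} if, given $\phi$ and $n\in S$, one can decide whether $n\in\spec_{\T}(\phi)$;
\item \textbf{$S$-shiny} if one can compute from $\phi$ a description of $\spec_{\T}(\phi)$ as $S_{0}$ or as $S_{0}\cup[n,\aleph_{0}]$, with $S_{0}\subseteq S$ finite and $n\in\No$;
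\item \textbf{$S$-restricted} if its bounded spectra are subsets of $S$;
\item \textbf{$S$-final} if one can compute, from a $\T$-satisfiable $\phi$, an $n\in\No$ with $\spec_{\T}(\phi)\cap S_{\omega}=[n,\aleph_{0}]\cap S_{\omega}$.
\end{itemize}
The \textbf{shiny} theories are the $\emptyset$-shiny ones, the \textbf{gentle} theories are the $\No$-shiny ones, and having \textbf{computable finite spectra} means being $\No$-decidable.

Two theories are \textbf{combinable} if $\T_{1}\sqcup\T_{2}$ is decidable.

\begin{lemma}[Fontaine's lemma \cite{gentle,POPL}]\label{lem:fontaine}
$\T_{1}$ and $\T_{2}$ are combinable iff one can decide, given $\phi_{1}$ and $\phi_{2}$, whether $\spec_{\T_{1}}(\phi_{1})$ meets $\spec_{\T_{2}}(\phi_{2})$.
\end{lemma}

The two reductions behind this lemma are syntactic:
one purifies a formula and lists the arrangements of the shared variables, and the other renames variables apart.
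Programs for either problem can therefore be computed from programs for the other, and we identify the two problems from now on.

For a set $X$ of decidable theories, $G(X)$ is the set of decidable theories combinable with every member of $X$.
The operator $G$ reverses inclusions and satisfies $G\circ G\circ G=G$ \cite{POPL}.
A pair $(X,Y)$ is a \textbf{combination theorem} if $X\subseteq G(Y)$, and is \textbf{sharp} if $X=G(Y)$ and $Y=G(X)$.

\subsection{Computability}

Programs are Turing machines without oracles, identified with natural numbers.
Program $e$ computes the partial function $\Phi_{e}$, whose domain is the computably enumerable (c.e.) set $W_{e}$.
We say that $x$ \textbf{halts} if $x\in W_{x}$.
We fix an undecidable set $U\subseteq\Nat$, and a computable bijection $\langle\cdot,\cdot\rangle:\Nat^{2}\to\Nat$ with $\langle m,a\rangle\geq m$.
The following facts can be found in \cite[Chapter~IV]{Soare}.

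\begin{proposition}\label{prop:classical}
The set $\{e : W_{e}\text{ is infinite}\}$ is $\Pi^{0}_{2}$-complete, and so Turing equivalent to $\emptyset''$.
The set $\{e : W_{e}\text{ is decidable}\}$ is $\Sigma^{0}_{3}$-complete.
No $\Pi^{0}_{4}$-complete set is $\Sigma^{0}_{4}$.
\end{proposition}

\section{A Common Generalization}\label{sec:method}

We begin with the sets that will take the place of the intervals $[n,\aleph_{0}]$.

\begin{definition}
A scale is a triple $\sigma=(S,R,r)$, where $S\subseteq R\subseteq\No$ are computable sets and $r:\No\to\Nat$ is a computable function, called the rank.
Its cones are the sets
\[C(m,k)=\{n\in R : n\geq m\text{ and }r(n)\geq k\}\cup\{\aleph_{0}\},\]
for $m\in\No$ and $k\in\Nat$.
We abbreviate $C(1,k)$ to $C(k)$.
\end{definition}

Let $\hat{r}(m)=1+\max\{r(1),\ldots,r(m)\}$.
A size of rank at least $\hat{r}(m)$ is greater than $m$, and so
\begin{equation}\label{eq:cones}
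C(\max\{k,\hat{r}(m)\})\subseteq C(m,k).
\end{equation}

\begin{definition}\label{def:main}
Let $\sigma=(S,R,r)$ be a scale, and $\T$ a decidable theory.
\begin{enumerate}
\item $\T$ is $\sigma$-decidable if it is $R$-restricted and $S$-decidable, and one can decide, given $\phi$ and $k$, whether $\spec_{\T}(\phi)$ meets $C(k)$.
\item $\T$ is $\sigma$-admissible if it is $S$-restricted, $R$-decidable and infinitely decidable, and each of its spectra $A$ satisfies
\begin{equation}\label{eq:upward}
n\in A\cap(R\setminus S)\quad\Longrightarrow\quad C(n,r(n))\subseteq A.
\end{equation}
\item $\T$ is $\sigma$-shiny if it is $\sigma$-admissible and one can compute, from any $\phi$ with unbounded spectrum, a $k$ with $C(k)\subseteq\spec_{\T}(\phi)$.
\end{enumerate}
The sets of $\sigma$-decidable and $\sigma$-shiny theories are denoted by $\SD$ and $\SH$.
\end{definition}

Condition \eqref{eq:upward} is what remains of smoothness.
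Note that in a $\sigma$-decidable theory we can also test whether a spectrum meets $C(m,k)$, by using $\phi^{\geq m}$.
When the rank is the identity, we recover both methods of \cite{TZ}.

\begin{proposition}\label{prop:special}
Let $S\subseteq\No$ be computable.
\begin{enumerate}
\item For $\sigma=(S,\No,\mathrm{id})$, $\sigma$-decidable means $S$-decidable, and $\sigma$-shiny means $S$-shiny.
\item For $\sigma=(\emptyset,S,\mathrm{id})$, $\sigma$-decidable means $S$-restricted, and $\sigma$-shiny means $S$-final.
\end{enumerate}
\end{proposition}

\begin{proof}
As $C(0)=C(1)$ for these scales, we may assume $k\geq 1$.
In an $R$-restricted theory, the spectrum of $\phi$ meets $C(k)=[k,\aleph_{0}]\cap R_{\omega}$ iff $\phi^{\geq k}$ is satisfiable.
This gives both claims on $\sigma$-decidability.
That $S$-shiny and $S$-final theories are $\sigma$-shiny, for the respective scales, can be read off the descriptions of their spectra.
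So let $\T$ be $\sigma$-shiny, and $A=\spec_{\T}(\phi)$.

For the first scale, a bounded $A$ is a subset of $S$ that we can compute.
If $A$ is unbounded, then from a $k$ with $C(k)\subseteq A$ we compute the least $n$ with $[n,\aleph_{0}]\subseteq A$, and $S_{0}=A\setminus[n,\aleph_{0}]$.
By \eqref{eq:upward} and the minimality of $n$, we have $S_{0}\subseteq S$.

For the second scale, $\T$ is $\emptyset$-restricted, so a non-empty $A$ is unbounded, and we get a $k$ with $C(k)\subseteq A$.
Let $n$ be the least element of $(A\cap S\cap[1,k])\cup\{k\}$.
By \eqref{eq:upward} and the choice of $k$, $A\cap S_{\omega}=[n,\aleph_{0}]\cap S_{\omega}$.\qed
\end{proof}

From here on, $\sigma=(S,R,r)$ is an arbitrary scale.
The method is given in \Cref{alg:combine}.
Its first function needs only admissibility, which will be useful later.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\Function{Bounded}{$\phi_{1},\phi_{2}$}
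\State $m\gets 1$
\While{$\phi_{1}^{\geq m}$ is $\T_{1}$-satisfiable and $\phi_{2}^{\geq m}$ is $\T_{2}$-satisfiable} $m\gets m+1$
\EndWhile
\For{$n\in R\cap[1,m]$ with $n\in\spec_{\T_{2}}(\phi_{2})$}
\If{$n\in S$ and $n\in\spec_{\T_{1}}(\phi_{1})$} \Return true \EndIf
\If{$n\notin S$ and $\spec_{\T_{1}}(\phi_{1})$ meets $C(n,r(n))$} \Return true \EndIf
\EndFor
\State \Return false
\EndFunction
\Function{Combine}{$\phi_{1},\phi_{2}$}
\If{$\aleph_{0}\in\spec_{\T_{2}}(\phi_{2})$}
\State $k\gets$ a number with $C(k)\subseteq\spec_{\T_{2}}(\phi_{2})$
\If{$\spec_{\T_{1}}(\phi_{1})$ meets $C(k)$} \Return true \EndIf
\EndIf
\State \Return \Call{Bounded}{$\phi_{1},\phi_{2}$}
\EndFunction
\end{algorithmic}
\caption{Testing whether two spectra meet, for a $\sigma$-decidable $\T_{1}$ and a $\sigma$-shiny $\T_{2}$.}\label{alg:combine}
\end{algorithm}

\begin{lemma}\label{lem:bounded}
Let $\T_{1}$ be $\sigma$-decidable and $\T_{2}$ be $\sigma$-admissible.
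Then \textsc{Bounded} terminates iff one of $B=\spec_{\T_{1}}(\phi_{1})$ and $A=\spec_{\T_{2}}(\phi_{2})$ is bounded, and it returns false iff $A\cap B=\emptyset$.
\end{lemma}

\begin{proof}
If both spectra are unbounded, they meet and the while loop never ends.
Otherwise it ends, and $A\cap B\subseteq R\cap[1,m]$, since bounded spectra of either theory lie in $R$.
A successful test in the for loop yields a common element, by \eqref{eq:upward} in the case $n\notin S$.
Conversely, a common element $n$ passes its test, as $n\in C(n,r(n))$.\qed
\end{proof}

\begin{theorem}\label{theo:combination}
If $\T_{1}$ is $\sigma$-decidable and $\T_{2}$ is $\sigma$-shiny, then \textsc{Combine} decides $\T_{1}\sqcup\T_{2}$.
\end{theorem}

\begin{proof}
If the first spectrum meets a cone contained in the second, the answer true is correct.
In all other cases one of the spectra omits $\aleph_{0}$, and \Cref{lem:bounded} applies.\qed
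\end{proof}

\begin{example}\label{ex:div}
Let $\sdiv=(\No,\No,r)$, where $r(n)$ is the largest $k$ such that $k!$ divides $n$.
Then $C(k)$ consists of $\aleph_{0}$ and the multiples of $k!$.
So, where a gentle theory computes a $q$ such that a given unbounded spectrum contains all sizes from $q$ on, a $\sdiv$-shiny theory computes a $q$ such that it contains all multiples of $q$.

The theory of abelian groups is $\sdiv$-shiny.
It is decidable \cite{Szmielew}, and has computable finite spectra because it is finitely axiomatized.
Finitely generated abelian groups are residually finite, so a satisfiable $\phi$ holds in a finite group $M$, which we find by search.
Then $\phi$ also holds in $M\times\mathbb{Z}/j\mathbb{Z}$ for all $j\geq 1$, and in $M\times\mathbb{Z}$.
This theory is not $S$-shiny for any $S$, as the finite sizes in the spectrum of $\neg(x=0)\wedge x+x=0$ are the even ones.
\end{example}

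\section{Sharpness of the new methods}\label{sec:sharp}

We now compute $G(\SH)$ and $G(\SD)$, and compare them with $\SD$ and $\SH$.
To speak of algorithms that act on theories, we need two more notions.

\begin{definition}\label{def:combiner}
A code of a $\sigma$-decidable $\Spn$-theory is a program that correctly answers its three kinds of queries:
whether $\phi$ is satisfiable, whether its spectrum contains a given $n\in S$, and whether its spectrum meets a given $C(k)$.
A combiner for a decidable theory $\T$ is a partial function $c$ on $\Nat$ such that, whenever $e$ is a code of a $\sigma$-decidable $\Spn$-theory $\T_{1}$, $c(e)$ is a program deciding $\T_{1}\sqcup\T$.
\end{definition}

A computable combiner is much less than what we expect of a combination method.
It may be tailored to $\T$, it may inspect the source code of the other solver, and it has to handle only one signature.

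\subsection{Test Theories}

Let $E=(E_{i})_{i\in\Nat}$ be a sequence of non-empty subsets of $\All$, each of which is finite or contains $\aleph_{0}$.
We also use pairs as indices, through computable bijections with $\Nat$.
The $\Spn$-theory $\T[E]$ has the axioms
\[\{P_{i}\rightarrow\neg P_{j} : i\neq j\}\cup\{P_{i}\rightarrow\neg\psi_{=n} : n\in\No\setminus E_{i}\}\cup\{P_{i}\rightarrow\psi_{\leq\max E_{i}} : \aleph_{0}\notin E_{i}\},\]
so that the spectrum of $P_{i}$ is $E_{i}$.
If $\T$ is combinable with $\T[E]$, we can therefore decide whether $\spec_{\T}(\phi)$ meets $E_{i}$.

\begin{lemma}\label{lem:family}
From $\phi$ one can compute an expression of $\spec_{\T[E]}(\phi)$ as a finite union of sets of the forms $[m,\aleph_{0}]$ and $E_{i}\cap[m,\aleph_{0}]$.
Moreover:
\begin{enumerate}
\item Suppose that every bounded $E_{i}$ lies in $R$, and that the relations $n\in E_{i}$ (for $n\in S$) and $E_{i}\cap C(m,k)\neq\emptyset$ are decidable.
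Then $\T[E]$ is $\sigma$-decidable, and a code of it can be computed from programs for these relations.
\item Suppose that every bounded $E_{i}$ lies in $S$, that every $E_{i}$ satisfies \eqref{eq:upward}, and that the relations $n\in E_{i}$ (for $n\in R_{\omega}$) and $E_{i}\cap[m,\aleph_{0}]\neq\emptyset$ are decidable.
Then $\T[E]$ is $\sigma$-admissible.
It is $\sigma$-shiny if we can also compute a cone inside each unbounded $E_{i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\phi$ in disjunctive normal form, and discard the disjuncts that are unsatisfiable or contain two different positive $P$-literals.
For each remaining disjunct, compute the least size $m$ in which its equalities and disequalities can be satisfied.
Its spectrum is $E_{i}\cap[m,\aleph_{0}]$ if it contains $P_{i}$ positively, and $[m,\aleph_{0}]$ if it has no positive $P$-literal.

All the conditions in \Cref{def:main} pass from these pieces to their unions.
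For item~1, $E_{i}\cap[m,\aleph_{0}]$ meets $C(k)$ iff $E_{i}$ meets $C(m,k)$.
It is non-empty iff $E_{i}$ meets $C(m,0)$, since $E_{i}$ contains $\aleph_{0}$ or lies in $R$.
For item~2, intersecting with $[m,\aleph_{0}]$ preserves \eqref{eq:upward}, as $C(n,r(n))\subseteq[n,\aleph_{0}]$, and the last claim follows from \eqref{eq:cones}.\qed
\end{proof}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lll}\hline
\textbf{Theory} & \textbf{Spectrum $E_{i}$ of $P_{i}$} & \textbf{Property}\\\hline
$\T_{S}$ & $\{i\}$ if $i\in S$, and $\All$ otherwise & $\sigma$-shiny\\
$\T_{\mathrm{cone}}$ & $C(i)$ & $\sigma$-shiny\\
$\T_{\mathrm{out}}^{m,n}$ & $\{n\}\cup[m,\aleph_{0}]$ if $i\in U$, and $[m,\aleph_{0}]$ otherwise & $\sigma$-shiny\\\hline
$\T_{\mathrm{one}}$ & $\{i\}$ if $i\in R$, and $\{\aleph_{0}\}$ otherwise & $\sigma$-decidable\\
$\T_{\mathrm{two}}^{n,n'}$ & $\{n,n'\}$ if $i\in U$, and $\{n'\}$ otherwise & $\sigma$-decidable\\\hline
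\end{tabular}
\vspace{2mm}
\caption{Test theories. In $\T_{\mathrm{out}}^{m,n}$, $m\in\No$ and $n\in\No\setminus R$. In $\T_{\mathrm{two}}^{n,n'}$, $n\in\No\setminus S$, and either $n'=\aleph_{0}$, or else $n\in R$ and $n'\in C(n,r(n))$.}\label{tab:test}
\end{table}

\begin{lemma}\label{lem:table}
The theories $\T[E]$ in \Cref{tab:test} have the properties stated there.
\end{lemma}

\begin{proof}
We apply \Cref{lem:family}, whose hypotheses are immediate for the three theories that do not involve $U$.
In $\T_{\mathrm{out}}^{m,n}$ we have $E_{i}\cap R_{\omega}=C(m,0)$ for every $i$, which gives all the hypotheses of item~2.
In $\T_{\mathrm{two}}^{n,n'}$, a bounded $E_{i}$ lies in $R$, and $E_{i}\cap S=\{n'\}\cap S$.
Every cone containing $n$ contains $n'$, so $E_{i}$ meets a cone iff $n'$ belongs to it.
Thus item~1 applies.\qed
\end{proof}

Our remaining test theories perform a search.
Let $D=(D_{i})_{i\in\Nat}$ be subsets of $R$ such that the relation $n\in D_{i}$ is decidable.
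The \textbf{search theory} of $D$ is $\T[E]$, where $E_{i}=\{\min D_{i}\}$ if $D_{i}\neq\emptyset$, and $E_{i}=\{\aleph_{0}\}$ otherwise.
A \textbf{modulus} for $D$ is a total computable function $b$ such that
\[D_{i}\neq\emptyset\text{ and }r(\min D_{i})<k\quad\Longrightarrow\quad\min D_{i}\leq b(i,k).\]

\begin{lemma}\label{lem:search}
If $D$ has a modulus $b$, its search theory is $\sigma$-decidable.
A code of it is given by a total computable function of programs for $D$ and $b$.
\end{lemma}

\begin{proof}
We use item~1 of \Cref{lem:family}.
Membership of a finite $n$ in $E_{i}$ is decidable.
To test whether $E_{i}$ meets $C(m,k)$, look for $\min D_{i}$ among the numbers up to $\max\{m,b(i,k)\}$.
If it is there, check whether it lies in the cone.
If not, the element of $E_{i}$ is either $\aleph_{0}$, or a member of $R$ above $m$ with rank at least $k$, and we answer yes.\qed
\end{proof}

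\subsection{The sharp extension}

The weaker side of the method can never be enlarged.

\begin{theorem}\label{theo:weak}
$G(\SH)=\SD$.
\end{theorem}

\begin{proof}
One inclusion is \Cref{theo:combination}.
Let $\T\in G(\SH)$.
Combining it with $\T_{S}$ shows that it is $S$-decidable, and combining it with $\T_{\mathrm{cone}}$ decides whether its spectra meet $C(k)$.
Suppose that a bounded spectrum $B$ of $\T$ contains some $n\notin R$, and let $m=1+\max B$.
Then $B$ meets the set $E_{i}$ of $\T_{\mathrm{out}}^{m,n}$ iff $i\in U$, a contradiction.
So $\T$ is $R$-restricted.\qed
\end{proof}

For the stronger side, we look at the sets along which the rank tends to infinity at a computable rate.

\begin{definition}\label{def:local}
A computable set $Z\subseteq R$ is steep if there is a computable $\beta:\Nat\to\Nat$ with $n\leq\beta(r(n))$ for all $n\in Z$.
A $\sigma$-admissible theory $\T$ is locally $\sigma$-shiny if, for every steep $Z$, there is an algorithm that takes a $\phi$ with unbounded spectrum and returns a $t\in\No$ with $Z\cap[t,\aleph_{0}]\subseteq\spec_{\T}(\phi)$.
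These theories form the set $\LS$.
\end{definition}

The function $\beta$ can always be chosen non-decreasing.
The algorithm is allowed to depend on $Z$ in any way, and this is the source of all that follows.

\begin{theorem}\label{theo:closure}
$G(\SD)=\LS$.
In fact, a decidable theory that is combinable with all $\sigma$-decidable $\Spn$-theories is already in $\LS$.
\end{theorem}

\begin{proof}
($\supseteq$):
Let $\T_{1}\in\SD$ and $\T_{2}\in\LS$.
List the quantifier-free formulas of $\T_{1}$ effectively, and let $B_{j}$ be the spectrum of the $j$th one.
Let $\beta(k)$ be the largest element of any $B_{j}$ such that $j\leq k$ and $B_{j}\cap C(k+1)=\emptyset$, or $0$ if there is none.
These spectra are bounded, so $\beta$ is computable, and
\begin{equation}\label{eq:Z}
Z_{\beta}=\{n\in R : n\leq\beta(r(n))\}
\end{equation}
is steep.

We decide whether $B_{j}$ meets $A=\spec_{\T_{2}}(\phi_{2})$ as follows.
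If $A$ is bounded, use \Cref{lem:bounded}.
Otherwise compute a $t$ with $Z_{\beta}\cap[t,\aleph_{0}]\subseteq A$, and let $k=\max\{j,\hat{r}(t)\}$.
If $B_{j}$ misses $C(k)$, it is bounded, and we use \Cref{lem:bounded} again.
If $B_{j}$ meets $C(k)$, answer true.

This last answer is clearly right when $\aleph_{0}\in B_{j}$.
If not, $B_{j}$ is a finite subset of $R$, and we take an $n\in B_{j}$ of largest rank.
Then $j\leq k\leq r(n)$ and $B_{j}\cap C(r(n)+1)=\emptyset$, so $n\leq\beta(r(n))$.
Also $n>t$, because $r(n)\geq\hat{r}(t)$.
Hence $n\in Z_{\beta}\cap[t,\aleph_{0}]\subseteq A$.

($\subseteq$):
Let $\T$ be decidable and combinable with all $\sigma$-decidable $\Spn$-theories.
Combining it with $\T_{\mathrm{one}}$, where $E_{0}=\{\aleph_{0}\}$, shows that it is $R$-decidable and infinitely decidable.
If $\T$ is not $S$-restricted, or violates \eqref{eq:upward}, then one of its spectra contains $n$ but not $n'$, for parameters $n$ and $n'$ as in $\T_{\mathrm{two}}^{n,n'}$.
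This spectrum meets the set $E_{i}$ of that theory iff $i\in U$, a contradiction.
So $\T$ is $\sigma$-admissible.

Now let $Z$ be steep, with a non-decreasing $\beta$.
Then $b(i,k)=\beta(k)$ is a modulus for every sequence of subsets of $Z$, and so $\T$ is combinable with the search theory of any such decidable sequence.
We use this twice.

First, $Z\setminus A$ is finite for every unbounded spectrum $A$ of $\T$.
Otherwise take
\[D_{x}=\{n\in Z\setminus A : x\text{ halts within }n\text{ steps}\}.\]
Then $E_{x}$ meets $A$ iff $D_{x}=\emptyset$, that is, iff $x$ does not halt, which is undecidable.

Second, take $D_{\phi,t}=(Z\cap[t,\aleph_{0}])\setminus\spec_{\T}(\phi)$.
If $\spec_{\T}(\phi)$ is unbounded, it meets $E_{\phi,t}$ iff $D_{\phi,t}=\emptyset$.
We can thus test $t=1,2,\ldots$ until $D_{\phi,t}$ is empty, and by the previous paragraph the search ends.\qed
\end{proof}

\begin{corollary}\label{cor:unique}
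$(\SD,\LS)$ is the only sharp combination theorem $(X,Y)$ with $\SD\subseteq X$ and $\SH\subseteq Y$.
\end{corollary}

\begin{proof}
We have $\SH\subseteq G(\SD)=\LS$ and $G(\LS)=G(G(G(\SH)))=\SD$, so this pair is such a theorem.
For any such $(X,Y)$, $X=G(Y)\subseteq G(\SH)=\SD$.
Hence $X=\SD$ and $Y=G(X)=\LS$.\qed
\end{proof}

\subsection{Sharpness for tame scales}

It remains to see when $\LS=\SH$.

\begin{definition}
The scale $\sigma$ is tame if $r$ is unbounded on $R\setminus S$, or if $\{n\in R : r(n)\geq k\}$ is steep for some $k$.
Otherwise it is wild.
\end{definition}

\begin{theorem}\label{theo:dichotomy}
The combination theorem $(\SD,\SH)$ is sharp iff $\sigma$ is tame.
\end{theorem}

\begin{proof}
For a wild $\sigma$, \Cref{theo:jump} below gives a theory in $G(\SD)\setminus\SH$.
So let $\sigma$ be tame.
By \Cref{cor:unique}, it suffices to show that every $\T\in\LS$ is $\sigma$-shiny.
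Let $A=\spec_{\T}(\phi)$ be unbounded.

If $Z=\{n\in R : r(n)\geq k\}$ is steep, the algorithm for $Z$ gives a $t$ with $C(t,k)\subseteq A$, and we conclude by \eqref{eq:cones}.

Suppose instead that $r$ is unbounded on $R\setminus S$.
We claim that $A$ contains some $C(k)$.
If not, let $\beta(k)$ be the least $n\in R\setminus A$ with $r(n)\geq k$, which is a total computable function of $k$.
Each value $n=\beta(k)$ satisfies $\beta(r(n))=n$, and so lies in the steep set $Z_{\beta}$ of \eqref{eq:Z}.
These values have arbitrarily large ranks, so $Z_{\beta}\setminus A$ is infinite, contrary to $\T\in\LS$.
By the claim, $A$ contains some $n\in R\setminus S$, and we find one by search.
Then $C(\hat{r}(n))\subseteq C(n,r(n))\subseteq A$, by \eqref{eq:cones} and \eqref{eq:upward}.\qed
\end{proof}

\begin{example}
If $r=\mathrm{id}$ then $R$ is steep, so \Cref{theo:dichotomy} includes both sharpness theorems of \cite{TZ}.
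The scale $\sdiv$ is wild:
$R\setminus S$ is empty and, for each $k\geq 1$, the infinitely many sizes $k!\,(j(k+1)+1)$ all have rank $k$.
The same rank gives a tame scale with $S=\emptyset$ and $R=\No$.
\end{example}

\subsection{Sharpness among algorithms}

Whether or not $\sigma$ is tame, no algorithm handles more theories than \Cref{alg:combine}.

\begin{theorem}\label{theo:effective}
A decidable theory has a partial computable combiner iff it is $\sigma$-shiny.
It has a combiner that is partial computable in $\emptyset''$ iff it is locally $\sigma$-shiny.
\end{theorem}

\begin{proof}
A theory with any combiner is locally $\sigma$-shiny, by \Cref{theo:closure}.
Conversely, let $\T\in\LS$, and let $e$ be a code of $\T_{1}$.
From $e$ we compute a program for the set $Z_{\beta}$ in the first half of the proof of \Cref{theo:closure}.
That a given program meets the requirement of \Cref{def:local} for $\T$ and $Z_{\beta}$ is a $\Pi^{0}_{2}$ statement, so $\emptyset''$ can search for such a program.
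With it we write down the decision procedure from that proof, which uses no oracle.
This proves the second claim.

For the first, \Cref{alg:combine} gives a computable combiner for each $\sigma$-shiny theory.
Suppose that $\T$ has a partial computable combiner $c$.
We have just seen that $\T$ is then $\sigma$-admissible.
For a formula $\phi$ and a program $x$, consider the search theory of the constant sequence with value
\[D(\phi,x)=\{n\in R\setminus\spec_{\T}(\phi) : x\text{ halts within }r(n)\text{ steps}\}.\]
Let $b(i,k)$ be $0$ if $x$ does not halt within $k$ steps, and the result of searching for $\min D(\phi,x)$ otherwise.
This is a modulus, unless $x$ halts and $D(\phi,x)$ is empty.
By \Cref{lem:search} we can compute a number $e(\phi,x)$ that, outside this exceptional case, is a code of the search theory.

Now let $\spec_{\T}(\phi)$ be unbounded.
Let $V_{\phi}$ be the set of those $x$ for which $c(e(\phi,x))$ is defined, and is a program reporting that the spectra of $P_{0}$ and $\phi$ meet.
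It is c.e., uniformly in $\phi$.
If $x$ does not halt, the spectrum of $P_{0}$ is $\{\aleph_{0}\}$, and so $x\in V_{\phi}$.
The non-halting programs do not form a c.e.\ set, so $V_{\phi}$ also contains an $x$ that halts.
We find one by search, together with its running time $s$.
If $D(\phi,x)$ were non-empty, $e(\phi,x)$ would be a code and the two spectra would be disjoint, against $x\in V_{\phi}$.
So $D(\phi,x)$ is empty, which means that $C(s)\subseteq\spec_{\T}(\phi)$.\qed
\end{proof}

\section{Lower bounds for wild scales}\label{sec:wild}

In this section $\sigma$ is wild, unless stated otherwise.
We fix a $k_{0}$ greater than all ranks of elements of $R\setminus S$, so that $C(k_{0})\subseteq S_{\omega}$.
Our theories will remove at most one size from $C(k_{0})$ for each predicate.
The removed sizes have ranks large enough to encode a sequence of c.e.\ sets.
They are also so large, compared with their ranks, that each steep set is affected by only finitely many members of the sequence.

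\subsection{Encoding sequences of sets}

Let $g_{e}(n)$ be the number of inputs $x<n$ on which program $e$ stops within $n$ steps.
It is computable and non-decreasing in $n$, and tends to $|W_{e}|$.
We call $u\in\Nat$ a \textbf{$d$-bound} if $|W_{e}|\leq u$ for every $e<d$ such that $W_{e}$ is finite.
For each $d$, all sufficiently large numbers are $d$-bounds.
A size $n$ is \textbf{$(d,w)$-free} if there is no $e<d$ with
\[w<g_{e}(n)\leq r(n).\]

\begin{lemma}\label{lem:free}
If $w$ is a $d$-bound, then $R$ contains $(d,w)$-free sizes of arbitrarily large rank.
\end{lemma}

\begin{proof}
Let $J$ be the finite set of those $e<d$ for which $W_{e}$ is infinite.
Let $\beta(j)$ be the least $n$ such that $g_{e}(n)>j$ for all $e\in J$; this function is computable.
For any $k$, the set $\{n\in R : r(n)\geq k\}$ is not steep, so it has an element $n>\beta(r(n))$.
Then $g_{e}(n)>r(n)$ for $e\in J$, and $g_{e}(n)\leq w$ for the other $e<d$.\qed
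\end{proof}

Let $H=(H_{d})_{d\in\Nat}$ be a uniformly c.e.\ sequence of subsets of $\Nat$, and let $H_{d,s}$ be the part of $H_{d}$ enumerated within $s$ steps.
Define
\[D_{d,w}=\{n\in R : r(n)\geq k_{0},\ w\in H_{d,r(n)},\text{ and $n$ is $(d,w)$-free}\}.\]
Let $n(d,w)=\min D_{d,w}$, left undefined when this set is empty.
The relation $n=n(d,w)$ is decidable.
By \Cref{lem:free},
\begin{equation}\label{eq:defined}
\text{if $w$ is a $d$-bound, then $n(d,w)$ is defined iff $w\in H_{d}$.}
\end{equation}
We let $\T_{H}=\T[E]$, where $E_{d,w}$ is $C(k_{0})\setminus\{n(d,w)\}$ if $n(d,w)$ is defined, and $C(k_{0})$ otherwise.
These sets contain $\aleph_{0}$ and avoid $R\setminus S$.
By \Cref{lem:family}, $\T_{H}$ is decidable, stably infinite and $\sigma$-admissible, and has computable finite spectra.
Its set of axioms is also decidable.

\begin{lemma}\label{lem:in}
If every $H_{d}$ is decidable, then $\T_{H}$ is locally $\sigma$-shiny.
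\end{lemma}

\begin{proof}
Let $Z$ be steep, with a non-decreasing $\beta$.
Let $e$ be a program that, on input $x$, computes $\beta(x)$, runs for $\beta(x)+1$ further steps, and stops.
Then $W_{e}=\Nat$.
If $n\leq\beta(j)$ and $e$ stops on $x$ within $n$ steps, then $\beta(x)<\beta(j)$, and so $x<j$.
Taking $j=r(n)$, we get $g_{e}(n)\leq r(n)$ for all $n\in Z$.

We define a computable function $t$ such that $n(d,w)<t(d,w)$ whenever $n(d,w)$ is defined and lies in $Z$.
Fix an $e$-bound $u$, which is also a $d$-bound for all $d\leq e$.
\begin{enumerate}
\item For $d>e$, let $t(d,w)$ be the least $n$ with $g_{e}(n)>w$.
If $n=n(d,w)$ lies in $Z$, then $g_{e}(n)\leq r(n)$.
Since $n$ is $(d,w)$-free, $g_{e}(n)\leq w$, and so $n<t(d,w)$.
\item For $d\leq e$ and $w\geq u$, let $t(d,w)$ be $n(d,w)+1$ if $w\in H_{d}$, and $1$ otherwise.
This is correct by \eqref{eq:defined}, and needs decision procedures only for $H_{0},\ldots,H_{e}$.
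\item Finitely many pairs $(d,w)$ remain, and we store suitable values for them in a table.
\end{enumerate}

Elements of $Z$ above $\beta(k_{0})$ belong to $C(k_{0})$.
Hence $E_{d,w}\cap[m,\aleph_{0}]$ contains every element of $Z$ from $\max\{t(d,w),\beta(k_{0})+1,m\}$ on.
By \Cref{lem:family}, inside any unbounded spectrum of $\T_{H}$ we can effectively find a set of this form, or an interval $[m,\aleph_{0}]$.
This gives the algorithm required for $Z$.\qed
\end{proof}

\begin{lemma}\label{lem:out}
There is a total computable function $p$ with the following property.
If $u$ is a $d$-bound, then $p(d,u)$ is a code of a $\sigma$-decidable $\Spn$-theory $\T_{d,u}$.
Moreover, from $d$ and a program deciding $\T_{d,u}\sqcup\T_{H}$, one can compute a program that agrees with the characteristic function of $H_{d}$ on all $w\geq u$.
\end{lemma}

\begin{proof}
Let $\T_{d,u}$ be the search theory of the sequence whose $w$th set is $D_{d,w}$ if $w\geq u$, and is empty otherwise.
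Let $b(w,k)$ be the result of searching for $n(d,w)$ if $w\geq u$ and $w\in H_{d,k}$, and $0$ otherwise.
Let $p(d,u)$ be the number that \Cref{lem:search} computes from the programs for this sequence and for $b$.

Suppose that $u$ is a $d$-bound.
Then $b$ is total, by \eqref{eq:defined}.
It is a modulus, because if $n(d,w)$ has rank less than $k$ then $w\in H_{d,k}$.
So $p(d,u)$ is a code of $\T_{d,u}$.
For $w\geq u$, again by \eqref{eq:defined}, the spectrum of $P_{w}$ in $\T_{d,u}$ is $\{n(d,w)\}$ if $w\in H_{d}$, and $\{\aleph_{0}\}$ otherwise.
Thus $w\in H_{d}$ iff this spectrum misses $\spec_{\T_{H}}(P_{d,w})=E_{d,w}$.\qed
\end{proof}

A set that is decidable from some point on is decidable.
So the two lemmas, with \Cref{theo:closure}, give the following.

\begin{proposition}\label{prop:encoding}
$\T_{H}\in G(\SD)$ iff every $H_{d}$ is decidable.
\end{proposition}

\subsection{The cost of finding the decision procedures}

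We now choose sets $H_{d}$ that are decidable, but whose decision procedures are as hard to find as possible.
This is our main result.

\begin{theorem}\label{theo:jump}
For every wild scale $\sigma$ there is a decidable, stably infinite theory $\T^{*}$, with computable finite spectra and a decidable set of axioms, such that:
\begin{enumerate}
\item $\T^{*}$ is combinable with every $\sigma$-decidable theory;
\item for every oracle $O$, $\T^{*}$ has a combiner that is partial computable in $O$ iff $O$ computes $\emptyset''$.
\end{enumerate}
In particular, $\T^{*}$ is not $\sigma$-shiny.
\end{theorem}

\begin{proof}
Let $\T^{*}=\T_{H}$, for the uniformly c.e.\ sets
\[H_{d}=\{\langle m,a\rangle : m<|W_{d}|\}\cup\{\langle m,a\rangle : a\leq m\leq|W_{d}|\text{ and }\Phi_{a}(\langle m,a\rangle)=0\}.\]
If $W_{d}$ is infinite, then $H_{d}=\Nat$.
If $W_{d}$ is finite, the first set in the union is decidable and the second is finite.
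So item~1 follows from \Cref{prop:encoding}, and the ``if'' part of item~2 from \Cref{theo:effective}.

Now let $c$ be a combiner for $\T^{*}$ that is partial computable in $O$.
Using $O$, we compute a $d$-bound $u_{d}$ for every $d$, starting from $u_{0}=0$.
Given the $d$-bound $u_{d}$, the number $p(d,u_{d})$ is a code, and so $c$ is defined on it.
From its value, \Cref{lem:out} gives a program $a$ that agrees with the characteristic function of $H_{d}$ on all $w\geq u_{d}$.
We set $u_{d+1}=\max\{u_{d},a\}$.

Suppose that $u_{d+1}$ is not a $(d+1)$-bound.
Then $W_{d}$ has a finite size $m>\max\{u_{d},a\}$.
Let $w=\langle m,a\rangle$.
By the definition of $H_{d}$, we have $w\in H_{d}$ iff $\Phi_{a}(w)=0$.
But $w\geq m>u_{d}$, so $\Phi_{a}(w)=0$ iff $w\notin H_{d}$, a contradiction.

Therefore $W_{d}$ is infinite iff $|W_{d}|>u_{d+1}$, and the set of such $d$ is c.e.\ in $O$.
By \Cref{prop:classical}, the complement of the halting problem is many-one reducible to this set.
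It is then also c.e.\ in $O$, and so $O$ computes the halting problem.
Consequently $O$ can decide whether $|W_{d}|>u_{d+1}$, and thus computes $\emptyset''$.

The last claim follows from item~2 and \Cref{theo:effective}.\qed
\end{proof}

\begin{example}
For $\sdiv$ we can take $k_{0}=0$.
The axioms of $\T^{*}$ then say only that the predicates exclude one another, and that some of them each forbid one finite size.
All non-empty spectra of $\T^{*}$ are cofinite, as in a gentle theory.
By \Cref{cor:unique}, $\T^{*}$ must be admitted in order to make the method of \Cref{ex:div} sharp, and by \Cref{theo:jump} no algorithm can admit it.
\end{example}

\subsection{The complexity of the sharp extension}

One might hope that a different description of the two sides would restore an algorithm.
To address this, we measure the complexity of the set $G(\SD)$ itself.
A \textbf{presentation} is a program $q$ computing a total function $\Nat\times\No\to\{0,1\}$.
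It presents the theory $\T^{q}=\T[E]$, where $E_{i}=\{n : \Phi_{q}(i,n)=1\}\cup\{\aleph_{0}\}$.
Let $I_{\sigma}$ be the set of presentations $q$ with $\T^{q}\in G(\SD)$.

\begin{theorem}\label{theo:index}
$I_{\sigma}$ is $\Sigma^{0}_{3}$ if $\sigma$ is tame, and $\Pi^{0}_{4}$-complete if $\sigma$ is wild.
\end{theorem}

\begin{proof}
By \Cref{lem:family}, $\T^{q}$ is stably infinite, and its satisfiability problem and finite spectra are decidable uniformly in $q$.
So it is $\sigma$-admissible iff it satisfies \eqref{eq:upward}, and being a presentation of a $\sigma$-admissible theory is $\Pi^{0}_{2}$.
To be $\sigma$-shiny, the theory also needs a program meeting a $\Pi^{0}_{2}$ specification, which is a $\Sigma^{0}_{3}$ condition.
By \Cref{theo:dichotomy}, this settles the tame case.

Every steep set is contained in a steep set of the form \eqref{eq:Z}.
So local $\sigma$-shininess says that, for every program computing a total $\beta$, there is a program meeting the $\Pi^{0}_{2}$ requirement of \Cref{def:local} for $Z_{\beta}$.
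Hence $I_{\sigma}$ is $\Pi^{0}_{4}$, by \Cref{theo:closure}.

Let $\sigma$ be wild, and take a $\Pi^{0}_{4}$ set $L=\{y : \forall d.\,Q(y,d)\}$, with $Q$ in $\Sigma^{0}_{3}$.
By \Cref{prop:classical} there is a computable $h$ such that $Q(y,d)$ holds iff $W_{h(y,d)}$ is decidable.
From $y$ we can compute a presentation of $\T_{H}$, for $H_{d}=W_{h(y,d)}$.
By \Cref{prop:encoding}, it belongs to $I_{\sigma}$ iff $y\in L$.\qed
\end{proof}

To draw the consequence for algorithms, we need one more estimate.

\begin{lemma}\label{lem:codes}
The set of codes of $\sigma$-decidable $\Spn$-theories is $\Pi^{0}_{2}$.
\end{lemma}

\begin{proof}
For a program $e$, let $\T(e)$ consist of the universal closures of the following c.e.\ set of formulas:
\begin{itemize}
\item $\neg\psi_{=n}$, for $n\in\No\setminus R$;
\item $\neg\phi$, if $e$ reports that $\phi$ is unsatisfiable;
\item $\phi\rightarrow\neg\psi_{=n}$, if $n\in S$ and $e$ reports that the spectrum of $\phi$ omits $n$, or if $e$ reports that this spectrum misses some $C(k)$ containing the finite size $n$.
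\end{itemize}
We claim that $e$ is a code iff:
(i) it answers all queries;
(ii) whenever it reports that the spectrum of $\phi$ misses a cone, it reports some $\phi^{\geq m}$ to be unsatisfiable;
and (iii) its positive answers are true of $\T(e)$.

If these hold, the negative answers are also true of $\T(e)$, with (ii) taking care of $\aleph_{0}$.
As $\T(e)$ is $R$-restricted, $e$ is a code of it.
Conversely, a code $e$ of a theory $\T$ satisfies (i) and (ii).
Since $\T$ is $R$-restricted, each positive answer is witnessed by a $\T$-interpretation with size in $R_{\omega}$.
Such an interpretation satisfies $\T(e)$, which gives (iii).

Conditions (i) and (ii) are $\Pi^{0}_{2}$.
A positive answer is true of $\T(e)$ iff a certain c.e.\ set of formulas is consistent;
for a cone $C(k)$, this set is $\T(e)\cup\{\phi\}\cup\{\neg\psi_{=n} : n\in\No\setminus C(k)\}$.
So (iii) is $\Pi^{0}_{1}$.\qed
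\end{proof}

Suppose now that the weaker theory supplies, along with its code $e$, a {\em certificate} $a$.
This could be a program for further algorithms, or any other finite advice.
Let $V$ be the set of acceptable pairs $(e,a)$.

\begin{corollary}\label{cor:certificates}
Let $\sigma$ be wild.
Let $V\subseteq\Nat^{2}$ be a $\Sigma^{0}_{3}$ set such that every $\sigma$-decidable $\Spn$-theory has a code $e$ with $(e,a)\in V$ for some $a$.
Then there is a $\T\in G(\SD)$ for which no algorithm turns each pair $(e,a)\in V$, with $e$ a code of a theory $\T_{1}$, into a program deciding $\T_{1}\sqcup\T$.
\end{corollary}

\begin{proof}
Suppose that every $\T\in G(\SD)$ has such an algorithm.
By \Cref{theo:closure}, a decidable theory that has one is in $G(\SD)$.
So $q\in I_{\sigma}$ iff $q$ presents a $\sigma$-admissible theory and there is a program $c$ such that, for all $e$ and $a$:
\begin{quote}
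if $(e,a)\in V$ and $e$ is a code, then $\Phi_{c}(e,a)$ is defined, and is a program that stops on every $(\phi_{1},\phi_{2})$ and correctly reports whether their spectra meet.
\end{quote}
The hypothesis is $\Sigma^{0}_{3}$, by \Cref{lem:codes}.
By \Cref{lem:bounded}, the two spectra are disjoint iff \textsc{Bounded}, run with $e$ and $q$, returns false.
This is a $\Sigma^{0}_{1}$ statement, so the conclusion is $\Pi^{0}_{2}$.
The implication is therefore $\Pi^{0}_{3}$, and $I_{\sigma}$ is $\Sigma^{0}_{4}$.
This contradicts \Cref{theo:index} and \Cref{prop:classical}.\qed
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

The two generalizations of shininess in \cite{TZ} extend to every computable rank, and they stay sharp exactly for the tame scales.
For a wild scale one has to choose between an algorithm and a sharp theorem:
the best algorithm covers the $\sigma$-shiny theories, while the sharp theorem covers the locally $\sigma$-shiny ones and requires $\emptyset''$.
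A method that fails to be sharp may thus still be the best one possible, and \Cref{theo:effective} gives a form of optimality that can be proved in that case.

We leave two questions open.
The theory $\T^{*}$ has infinitely many symbols and axioms, and we do not know whether a finitely axiomatized theory can play its role.
It would also be interesting to characterize the sharp combination theorems that have an algorithm, beyond those given by scales.

\end{document}
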